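\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wv}{\underline{\sigma}^2}
\title{\large Deviation Bounds for the Missing Mass from a Moment Recursion,\\ with a Correction for Mixtures of Bernoulli Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{K14} states a variance-dependent deviation bound for weighted sums of Bernoulli variables. For the missing mass, that paper also states bounds whose exponents are almost linear or almost quadratic in the deviation $\epsilon$. The general bound and the almost linear bounds are false, so they cannot be proved at full strength. We give counterexamples for both tails, and short proofs of what survives.

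The general bound holds, with constant $3/8$, once the weighted variance $\wv$ is replaced by $\max\{\wv,\epsilon\}$. The almost linear bounds hold with their original constants when $\wv\le\epsilon$. The quadratic bounds hold as stated. For the upper tail we prove the stronger estimate $e^{-1.05n\epsilon^2}$ from an elementary recursion for the moments. This proof needs neither negative association nor the Kearns--Saul inequality, and it improves the constant $1$ of \citet{MO03}.
\end{abstract}

\section{Introduction}

Let $\{w_i:i\in\cI\}$ be finitely or countably many positive weights with sum one, and let $Y_i$ be Bernoulli variables with means $q_i$. We study the mixture
\[
Y=\sum_{i\in\cI}w_iY_i,\qquad \mu=\E[Y],
\]
through its deviation probabilities
\[
T_+(\epsilon)=\PP(Y-\mu\ge\epsilon),\qquad T_-(\epsilon)=\PP(Y-\mu\le-\epsilon).
\]
The main example is the \emph{missing mass}: one draws $n$ independent points from the distribution $w$, and $Y_i$ indicates that outcome $i$ was never drawn. The aim is a bound $T_\pm(\epsilon)\le e^{-n\eta(\epsilon)}$ that holds for every $w$.

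\paragraph{The Difficulty and the Approach}
Sub-Gaussian bounds for the missing mass go back to \citet{MS00}. \citet{MO03} proved $T_+\le e^{-n\epsilon^2}$ and $T_-\le e^{-en\epsilon^2/2}$. \citet{BK13} simplified the proofs and raised $e/2$ to about $1.92$; see \citet{CT19} for further refinements.

The upper tail is the harder one, because a large weight is occasionally missed. The usual proof passes to independent summands by negative association and then applies the sharp Bernoulli inequality of \citet{KS98}. Its shortest form known to us is display (3.1) of \citet{BBO17}, which takes both tools as given. \citet[Remark~2]{S20} avoids the second tool, at the price of a smaller constant; see also \citet{S23}.

\citet{K14} proposed thresholding the weights, and claimed a rate $\eta(\epsilon)$ of order $\epsilon/\log(1/\epsilon)$. \citet{S20} doubted the later version of this claim \citep{KH15} and objected to one of its lemmas. We confirm that the claim is false, and show that the general theorem behind it is false as well. \emph{We therefore prove a corrected form of the main theorem of \citet{K14}, not the printed one.} The corrected form takes one application of Chernoff's method, with no splitting, merging or absorption of random variables.

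For the distribution-free upper tail we do not examine the summands separately at all. The $j$-th moment of the missing mass is the probability that two independent samples, of sizes $n$ and $j$, are disjoint. Adding one point to the second sample gives a recursion for the moments, and Markov's inequality turns it into the tail bound.

Section~\ref{sec:defs} records the claims in question, and Section~\ref{sec:tools} proves the two lemmas we need. The results are stated in Section~\ref{sec:main}. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the bounds. Section~\ref{sec:compare} gives the counterexamples and a comparison with earlier proofs, and Section~\ref{sec:future} lists two questions.

\section{Definitions and Preliminaries}\label{sec:defs}

The \emph{weighted variance} of a set $\cS\subseteq\cI$, and the set of \emph{light} indices at level $a$, are
\[
\wv_{\cS}=\sum_{i\in\cS}w_iq_i(1-q_i),\qquad \cI_a=\{i:w_i\le a/n\}.
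\]
Let $f:(1,n)\to(0,1)$ be strictly decreasing. As in \citet{K14}, suppose that $q_i=q(w_i)$ for a function $q$ with values in $[0,1]$ such that
\begin{itemize}
\item[(a)] $q(w)\le f(a)$ whenever $w>a/n$;
\item[(b)] $q(u_1+\dots+u_k)\le q(u_1)\cdots q(u_k)$ for positive $u_1,\dots,u_k$ with sum at most one.
\end{itemize}
The missing mass satisfies both conditions with $q(w)=(1-w)^n$ and $f(a)=e^{-a}$. In that case we may allow every $a>0$.

For $0<\epsilon<1$, let $\gamma_\epsilon=-2W_{-1}(-\epsilon/(2\sqrt e))$, where $W_{-1}$ is the lower branch of the Lambert function, and let $c(\epsilon)=(\gamma_\epsilon-1)/\gamma_\epsilon^2$. We use only the immediate consequences
\begin{equation}\label{eq:gamma}
\gamma_\epsilon>2,\qquad \epsilon/\gamma_\epsilon=e^{-(\gamma_\epsilon-1)/2},\qquad 4c(\epsilon)\le1.
\end{equation}

Theorem~1 of \citet{K14} asserts that independent $Y_i$ satisfying (a) and (b) obey
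\begin{equation}\tag{G}\label{eq:G}
T_\pm(\epsilon)\le\inf_\gamma\exp\left(-C\,\frac{n\epsilon^2(\gamma-1)^2}{\wv_{\cS}\,f^{-1}(\epsilon/\gamma)\,\gamma^2}\right).
\end{equation}
Each tail has its own constant $C>0$ and its own problem-dependent set $\cS\subseteq\cI$. Theorem~2 of that paper asserts that the missing mass obeys
\begin{align}
T_\pm(\epsilon)&\le e^{-\frac34c(\epsilon)n\epsilon},\tag{L}\label{eq:L}\\
T_\pm(\epsilon)&\le e^{-4c(\epsilon)n\epsilon^2}.\tag{Q}\label{eq:Q}
\end{align}

Finally, write $\phi(y)=e^y-1-y$. Its power series shows that, for $y>0$, the ratios $\phi(y)/y$ and $\phi(y)/y^2$ increase, and that $\phi(y)\le ye^y/2$.

\section{Moments and Negative Dependence}\label{sec:tools}

\subsection{Moments of the Missing Mass}

Reading the missing mass as the chance that a fresh draw is new goes back to \citet{G53}. We have not seen the following consequence elsewhere.

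\begin{lemma}\label{lem:rec}\textbf{[Moment Recursion]}
Let $Y$ be the missing mass and let $m_j=\E[Y^j]$. For every integer $j\ge0$,
\[
m_{j+1}\le m_j\bigl(1+\mu-m_j^{1/n}\bigr).
\]
\end{lemma}

\begin{proof}
Draw a second, independent sample of size $j$, and let $M$ be its missing mass. Compute the probability that the two samples share no outcome by conditioning on either one. This gives $m_j=\E[M^n]$.

Now add a point to the second sample. With probability $1-M$, it leaves $M$ unchanged. Otherwise it is a new outcome $i$, and $M$ becomes $M-w_i\le M(1-w_i)$. Hence
\[
m_{j+1}\le\E\bigl[(1-M)M^n\bigr]+\sum_iw_i(1-w_i)^n\,\E[M^n]=(1+\mu)m_j-\E[M^{n+1}].
\]
Jensen's inequality gives $\E[M^{n+1}]\ge m_j^{1+1/n}$.
\end{proof}

\subsection{Exponential Moments}

The next lemma is well known, and is usually deduced from negative association \citep{DR98,MO03}. The standard coupling for empty urns \citep{BHJ92} proves it directly. The last step is the estimate of \citet{B62}.

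\begin{lemma}\label{lem:prod}\textbf{[Redrawing]}
Suppose that the $Y_i$ are independent, or that $Y$ is the missing mass. For every real $\lambda$,
\begin{align}
\E[e^{\lambda Y}]&\le\prod_i\bigl(1+q_i(e^{\lambda w_i}-1)\bigr),\label{eq:prod}\\
\log\E[e^{\lambda(Y-\mu)}]&\le\sum_iq_i(1-q_i)\,\phi(|\lambda|w_i).\label{eq:bennett}
\end{align}
\end{lemma}

\begin{proof}
Under independence, \eqref{eq:prod} is an equality. For the missing mass we may assume that there are at least two outcomes. Number them, fix $i$, and put $F=\exp(\lambda\sum_{k<i}w_kY_k)$.

Redraw each sample point equal to $i$ until it differs from $i$. The new sample has the law of the old one conditioned on $Y_i=1$, and no $Y_k$ with $k\ne i$ has increased. So $\lambda(\E[F\mid Y_i=1]-\E[F])\le0$, and therefore
\[
\E[Fe^{\lambda w_iY_i}]=\E[F]+q_i(e^{\lambda w_i}-1)\E[F\mid Y_i=1]\le\E[F]\bigl(1+q_i(e^{\lambda w_i}-1)\bigr).
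\]
Induction and bounded convergence give \eqref{eq:prod}.

For $k\ge2$ we have $\E|Y_i-q_i|^k\le q_i(1-q_i)$. Expanding the exponential gives $\E[e^{t(Y_i-q_i)}]\le1+q_i(1-q_i)\phi(|t|)$, and \eqref{eq:bennett} follows from \eqref{eq:prod}.
\end{proof}

\section{Main Results}\label{sec:main}

The first theorem is the corrected form of \eqref{eq:G}.

\begin{theorem}\label{thm:general}
Let $Y$ be a mixture of independent Bernoulli variables satisfying (a) and (b), or let $Y$ be the missing mass. Let $0<\epsilon<1$, $\gamma>1$ and $f(a)=\epsilon/\gamma$. Then
\begin{equation}\label{eq:general}
T_\pm(\epsilon)\le\exp\left(-\frac38\cdot\frac{n\epsilon^2(\gamma-1)^2}{\max\{\wv_{\cI_a},\epsilon\}\;a\,\gamma^2}\right).
\end{equation}
\end{theorem}

Thus every $\gamma>1$ for which $\wv_{\cI_a}\ge\epsilon$ gives the bound claimed in \eqref{eq:G}, with $C=3/8$ and $\cS=\cI_a$. For the missing mass we obtain the following.

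\begin{theorem}\label{thm:mm}
Let $Y$ be the missing mass of $n\ge1$ draws, and let $0<\epsilon<1$.
\begin{itemize}
\item[(I)] $T_+(\epsilon)\le e^{-1.05\,n\epsilon^2}$.
\item[(II)] $T_-(\epsilon)\le e^{-(e/2)\,n\epsilon^2}$.
\item[(III)] Both bounds \eqref{eq:Q} hold. Both bounds \eqref{eq:L} hold if $\epsilon\ge3/16$. They also hold if $\wv_{\cI_a}\le\epsilon$ for $a=(\gamma_\epsilon-1)/2$, and in particular if $\mu\le\epsilon$.
\end{itemize}
\end{theorem}

The last theorem shows that \eqref{eq:G} and \eqref{eq:L} do need correcting.

\begin{theorem}\label{thm:false}
The following statements hold for each tail separately.
\begin{itemize}
\item[(I)] The bound \eqref{eq:G} is false for every constant $C>0$, however $\cS\subseteq\cI$ is chosen. This remains so if $C$ may depend on $n$, $f$ and $\epsilon$.
\item[(II)] If a bound $e^{-n\eta(\epsilon)}$ holds for the missing mass for all $n$ and $w$, then $\eta(\epsilon)\le O(\epsilon^2)$ as $\epsilon\to0$. In particular, \eqref{eq:L} is false in general.
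\end{itemize}
\end{theorem}

Appendix~\ref{app:floor} shows that the correction has the right size. The $\epsilon$ inside the maximum in \eqref{eq:general} cannot be replaced by $o(\epsilon)$, even if the constant $3/8$ is lowered.

\section{Proof for Upper Deviation Bounds}\label{sec:upper}

\subsection{The Missing Mass: Theorem \ref{thm:mm}(I)}

At each level $y$ we apply Markov's inequality with the best moment, and we follow the resulting bound as $y$ grows. As in Herbst's argument, the proof ends by integrating a differential inequality.

Assume $\mu>0$, since otherwise $Y=0$. Put $r_j=m_{j+1}/m_j$. By Cauchy--Schwarz, $\mu=r_0\le r_1\le\dots\le1$. Let $r=\lim r_j$ and $\kappa=1.05$. For $j\ge1$ and $r_{j-1}\le y\le r_j$, write $x=y-\mu$ and define
\[
H(y)=\log\frac{m_j}{y^j}+\kappa nx^2.
\]
The formulas for $j$ and $j+1$ agree at $y=r_j$. So $H$ is continuous and piecewise smooth on $[\mu,r)$, and $H(\mu)=0$. Inside the $j$-th piece,
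\begin{align}
H(y)+\frac{H'(y)}e&=\log m_j+j\Bigl(\log\frac1y-\frac1{ey}\Bigr)+\kappa n\Bigl(x^2+\frac{2x}e\Bigr)\notag\\
&\le n\Bigl(\log(1-x)+\kappa x^2+\frac{2\kappa x}e\Bigr)\label{eq:step1}\\
&\le-nx\Bigl(0.227-0.55x+\frac{x^2}3\Bigr)\le0.\label{eq:step2}
\end{align}
Inequality \eqref{eq:step1} uses $\log u\le u/e$ and Lemma~\ref{lem:rec}, which gives $m_j^{1/n}\le1+\mu-r_j\le1-x$. Inequality \eqref{eq:step2} uses $\log(1-x)\le-x-x^2/2-x^3/3$ and $1-2\kappa/e>0.227$. The quadratic is positive because $0.55^2<\frac43\cdot0.227$.

Hence $e^{ey}H(y)$ is non-increasing, and $H\le0$. For $\mu\le y<r$, with $j$ the index of a piece containing $y$, we get
\[
\PP(Y\ge y)\le m_j/y^j\le e^{-\kappa n(y-\mu)^2}.
\]
If $r>\mu$, the bound extends to $y=r$ by letting $y$ increase to $r$. For $y>r$ we have $\PP(Y\ge y)\le m_j/y^j\le(r/y)^j\to0$. Taking $y=\mu+\epsilon$ completes the proof.\qed

\subsection{General Mixtures: Theorem \ref{thm:general}}\label{sec:mixture}

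We keep the threshold $a/n$ and the compensation term $f(a)$ of \citet{K14}, who credits Peter Gr\"unwald with the initial sketch. The light weights are charged to the variance, and the heavy weights to the compensation term. Put
\[
\tau=\frac an,\quad \rho=f(a)=\frac\epsilon\gamma,\quad \delta=\epsilon-\rho,\quad v=\max\{\wv_{\cI_a},\epsilon\},\quad \theta=\frac{5\delta}{8v},\quad \lambda=\frac\theta\tau.
\]
Since $v\ge\epsilon$ and $\epsilon<1$, we have $0<\theta\le\frac58(1-\rho)$. The bound \eqref{eq:general} is the chain
\begin{align}
\log T_+(\epsilon)&\le-\lambda\epsilon+\sum_iq_i(1-q_i)\phi(\lambda w_i)\label{eq:chernoff}\\
&\le-\lambda\epsilon+\tfrac25\lambda\delta+\lambda\rho=-\tfrac35\lambda\delta=-\frac{3n\delta^2}{8av}.\label{eq:two}
\end{align}
Inequality \eqref{eq:chernoff} is Markov's inequality with \eqref{eq:bennett}. To justify \eqref{eq:two}, note that $e^{5/4}<\frac72<(\frac{15}8)^2$, so that $\phi(\frac54)\le\frac54$ and $\phi(\frac58)\le\frac14$.

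\emph{Light weights.} If $w_i\le\tau$, then $\lambda w_i\le\theta\le\frac58$, so $\phi(\lambda w_i)\le\frac{16}{25}(\lambda w_i)^2\le\frac{16}{25}\theta\lambda w_i$. These terms total at most $\frac{16}{25}\theta\lambda v=\frac25\lambda\delta$.

\emph{Heavy weights.} Suppose $k\tau<w_i\le(k+1)\tau$ for an integer $k\ge1$. By (b) and (a), $q_i\le q(w_i/k)^k\le\rho^k$. Put $y=\lambda w_i\le(k+1)\theta$. If $k=1$, then $y\le\frac54$, so $\phi(y)\le y$. If $k\ge2$, then
\[
\rho^{k-1}\frac{\phi(y)}y\le\tfrac12(\rho e^\theta)^{k-2}\,\rho e^{3\theta}\le\tfrac12\rho e^{2(1-\rho)}\le\frac e4<1,
\]
where we used $ue^{1-u}\le1$ at $u=\rho$ and at $u=2\rho$. In both cases $q_i\phi(\lambda w_i)\le\rho\lambda w_i$. These terms total at most $\lambda\rho$.\qed

\section{Proof for Lower Deviation Bounds}\label{sec:lower}

The right side of \eqref{eq:bennett} is even in $\lambda$. So \eqref{eq:chernoff} and \eqref{eq:two} also bound $\log T_-(\epsilon)$, which completes Theorem~\ref{thm:general}.

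Theorem~\ref{thm:mm}(II) is due to \citet{MO03}, and the following calculation is standard \citep[cf.][]{BBO17}. For $\lambda>0$, inequality \eqref{eq:prod} gives
\[
\log\E[e^{-\lambda(Y-\mu)}]\le\sum_iq_i\bigl(e^{-\lambda w_i}-1+\lambda w_i\bigr)\le\frac{\lambda^2}2\sum_iw_i^2e^{-nw_i}\le\frac{\lambda^2}{2en}.
\]
The last step uses $we^{-nw}\le1/(en)$. Markov's inequality with $\lambda=en\epsilon$ proves (II).

Part (III) now follows for both tails. Since $4c(\epsilon)\le1$, parts (I) and (II) imply \eqref{eq:Q}. In turn, \eqref{eq:Q} implies \eqref{eq:L} when $\epsilon\ge3/16$. If $\wv_{\cI_a}\le\epsilon$, apply Theorem~\ref{thm:general} with $\gamma=\gamma_\epsilon$, for which $a=(\gamma_\epsilon-1)/2$ by \eqref{eq:gamma}. The exponent is
\[
-\frac38\cdot\frac{n\epsilon(\gamma_\epsilon-1)^2}{a\gamma_\epsilon^2}=-\frac34c(\epsilon)n\epsilon.
\]
The last assertion holds because $\wv_{\cI_a}\le\mu$.\qed

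\section{Comparison with Earlier Bounds}\label{sec:compare}

\subsection{Small Variances: Theorem \ref{thm:false}(I)}

Fix $n\ge2$, $f(a)=e^{-a}$ on $(1,n)$, and $\epsilon=1/2$. For $0<p<1$, define
\[
q(w)=\begin{cases}p^{nw},&w\le1/n,\\(p/e)^{nw},&w>1/n.\end{cases}
\]
Condition (a) holds because $q(w)\le e^{-nw}$ for $w>1/n$. Condition (b) is an equality when $\sum u_l\le1/n$. Otherwise it follows from $q(u_l)\ge(p/e)^{nu_l}$.

Take $n$ weights equal to $1/n$. Then $nY$ is binomial with parameters $n$ and $p$, and $\wv_\cS\le p(1-p)$ for every $\cS$. Whenever $f^{-1}(\epsilon/\gamma)$ is defined, it is less than $n$, and $\gamma>e/2$. So \eqref{eq:G}, whose right side we read as zero if $\wv_\cS=0$, would give
\[
T_\pm(1/2)\le\exp\Bigl(-\frac{K}{p(1-p)}\Bigr),\qquad K=\frac C4\Bigl(1-\frac2e\Bigr)^2.
\]
But $T_+(1/2)\ge p^n$ for $p\le1/2$, and $T_-(1/2)\ge(1-p)^n$ for $p\ge1/2$. Letting $p\to0$ refutes the upper tail bound, and letting $p\to1$ refutes the lower tail bound.\qed

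With an absolute constant $C$, the upper tail bound in \eqref{eq:G} also fails for the missing mass itself. For two equally likely outcomes and $n\ge3$, we have $T_+(1/4)=2^{1-n}$ and $\wv_\cS\le2^{-n}$. Taking $\gamma=2$ in \eqref{eq:G} would make $T_+(1/4)$ doubly exponentially small in $n$.

\subsection{STD-sized Deviations: Theorem \ref{thm:false}(II)}

Let $w$ be uniform on $n$ outcomes. Then $nY$ is the number of empty cells after $n$ balls are thrown independently and uniformly into $n$ cells. By the theorem of \citet{W58}, this number, centered and divided by $\sqrt n$, converges in law to a centered normal variable of variance $e^{-1}-2e^{-2}>0$. Hence $T_+(n^{-1/2})$ and $T_-(n^{-1/2})$ have a positive limit.

Given $\epsilon$, choose $n=\lfloor\epsilon^{-2}\rfloor$. Then $T_\pm(\epsilon)\ge T_\pm(n^{-1/2})$, so $n\eta(\epsilon)$ is bounded above as $\epsilon\to0$. This is the first assertion. On the other hand, $\gamma_\epsilon\to\infty$, and \eqref{eq:gamma} gives
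\[
\frac{c(\epsilon)\,\epsilon}{\epsilon^2}=\frac{(\gamma_\epsilon-1)\,e^{(\gamma_\epsilon-1)/2}}{\gamma_\epsilon^3}\to\infty.
\]
So \eqref{eq:L} fails for both tails.\qed

This example also locates the errors in \citet{K14}. Section~5 there discards the weights below $a/n$, and asserts that the resulting variable has the larger upper tail. In our example that variable is identically zero. Section~6 there uses $q_i\le f(a)$ for $w_i\le a/n$, whereas (a) provides it only for $w_i>a/n$.

\subsection{What the Moment Recursion Saves}

The proof of Theorem~\ref{thm:mm}(I) consists of Lemma~\ref{lem:rec} and one differential inequality. It does not use Lemma~\ref{lem:prod}, a threshold, or any estimate of a Bernoulli Laplace transform. Both ingredients of the usual proof are thus removed. The short argument of \citet[Remark~2]{S20} still needs negative association. It also restricts the Chernoff parameter to $|\lambda|\le n/2$, so its exponent is at most $n\epsilon/2$, which falls short of \eqref{eq:Q} for $\epsilon$ near one.

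No bound that also holds for independent summands can have a constant above $1$ for all $\epsilon$. To see this, take $N$ equal weights and independent $Y_i$ with means $(1-1/N)^n$. For fixed $\epsilon<1$ and large $n$,
\[
T_+(\epsilon)\ge\PP(Y=1)=(1-1/N)^{nN}.
\]
A bound $e^{-\kappa n\epsilon^2}$ then forces $\kappa\epsilon^2\le-N\log(1-1/N)$. Letting $N\to\infty$ and $\epsilon\to1$ gives $\kappa\le1$.

For the lower tail we claim no improvement. The constant $1.92$ of \citet{BK13} is better than $e/2$, although $e/2$ is enough for \eqref{eq:Q}.

\section{Future Work}\label{sec:future}

We did not optimize the constant $1.05$. Two equally likely outcomes, with $\epsilon$ close to $1/2$ and $n$ large, show that the best constant is at most $4\log2$. We do not know its value. It would also be useful to have a counterpart of Lemma~\ref{lem:rec} for the lower tail.

\section*{Appendix}
\appendix

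\section{Size of the Correction in Theorem \ref{thm:general}}\label{app:floor}

Let $N\ge2$ be an integer and let $0<b\le1/2$. Set
\[
\epsilon=\frac1{2N},\qquad\gamma=2,\qquad a=\log(4N),\qquad n=\lfloor aN\rfloor,\qquad p=b\epsilon.
\]
Take $N$ equal weights, independent $Y_i$, $q(w)=p^{Nw}$ and $f(t)=e^{-t}$. Then $1<a<n$ and $f(a)=\epsilon/\gamma$. Condition (b) is an equality. Condition (a) holds because $p\le e^{-a}$, so that $q(w)\le e^{-nw}$.

Here $\mu=p$ and $\wv_\cI\le b\epsilon$. A single $Y_i=1$ already gives $Y-\mu\ge\epsilon$, so
\[
T_+(\epsilon)\ge1-(1-p)^N\ge1-e^{-b/2}\ge b/4.
\]
Suppose that \eqref{eq:general} held with $C>0$ in place of $3/8$ and with $b\epsilon$ in place of the $\epsilon$ inside the maximum. Since $n\ge aN/2$, it would give $b/4\le e^{-C/(16b)}$. This fails for all $b$ below a threshold that depends only on $C$, and not on $\epsilon$.

\end{document}
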